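# The Speed of Product Discovery by Collaborative Filtering in Ideal Point Markets

Claude

*Autonomous unpublished manuscript*

Recommender systems are valued for helping consumers discover products. We ask how quickly a collaborative filter can do this when it observes only purchases. In our market, $I$ consumers and $J$ products are drawn from an unknown regular distribution of fixed dimension. Consumers begin knowing no products and remember everything recommended to them. Let $N=\max\{1,J/I\}$. We give a filter after which each consumer, with high probability, knows her ideal product. It takes $(N\log J)^{O(1)}$ rounds under logit choice. It takes $e^{O(N)}(\log J)^{O(1)}$ rounds under any behavior that selects a known option within a constant factor of the nearest. Lower bounds for all algorithms determine the logarithm of the discovery time up to a constant factor in both cases. In particular, the exponential is unavoidable. If consumers switch products only for an improvement by a fixed factor greater than one, then $\Omega(J/\log J)$ rounds are needed once $N$ exceeds a large multiple of $\log J$. When logit demand is sufficiently sensitive to distance, the market after discovery asymptotically has the sales distribution and consumer surplus of full information.

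## 1 Introduction

A large catalog is useful only if consumers can find the parts of it that suit them. A retailer could show every product to every consumer, but with $J$ products this takes $J$ visits. Collaborative filtering promises a shortcut, in which one consumer's purchases guide the search of others. Research on sales diversity has cast doubt on that promise, because standard filters steer demand toward products that already sell well [Fleder and Hosanagar, 2009, Lee and Hosanagar, 2019].

Miller and Hosanagar [n.d.] address this problem with probabilistic item selection, which samples recommendations from the purchases of similar users. They prove that it is unbiased for two products and one homogeneous segment. Their largest gains appear in a simulation that this theorem does not cover. There, consumers have heterogeneous ideal points, recommendations permanently enlarge their awareness sets, and neighborhoods change with every purchase. Combining item sampling with neighbor sampling and popularity discounting raises both diversity and utility. This leaves open how far such gains can go. Can a purely collaborative method lead everyone to the best product for them, and how long must it take?

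The question has a difficulty that models based on ratings do not have. A purchase compares a new product with everything the consumer already knows. Once she is well matched she declines almost every suggestion, and the platform cannot make her forget. Good recommendations therefore use up the platform's ability to learn about the rest of the catalog.

In this work, we design a filter that manages this resource, and we prove limits on every possible filter. We use the demand model of the simulation, with a regular distribution of tastes and initially empty awareness sets. We have three main findings.

First, when there are about as many consumers as products, a polylogarithmic number of rounds suffices for consumers to find their exact ideal products. The filter needs no product attributes or ratings. The guarantee holds under logit choice and under arbitrary nearly rational behavior.

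Second, when products outnumber consumers, the answer depends sharply on how people choose. Up to logarithmic factors and the trivial cap of $J$ rounds, discovery time is polynomial in $J/I$ for logit consumers and exponential in $J/I$ for consumers with any fixed amount of inertia. At $J/I=\log^2J$, the first market completes discovery in polylogarithmic time. In the second, no algorithm improves on showing the whole catalog by more than a logarithmic factor.

Third, if logit demand is sufficiently sensitive to distance, accuracy and diversity do not conflict after discovery. Consumer surplus and market shares both approach their full-information values.

## 2 Background on Product Discovery in Recommender Systems

**2.1 Related Literature.** The market we study is due to Fleder and Hosanagar [2009]. Both they and Miller and Hosanagar [n.d.] examine it by simulation. Bressan et al. [2016] derive limiting market shares for popularity-based recommendations on a fixed network. Khenissi et al. [2020] study how feedback loops limit discovery, and Curmei et al. [2021] measure which items a given recommender makes reachable. Our concern is the best discovery time that any recommender can achieve.

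A second literature proves guarantees for interactive collaborative filtering. Awerbuch et al. [2005] find a liked object for users who share their tastes with many others, and Alon et al. [2009] reconstruct binary preferences from shared probes. Bresler et al. [2014] and Karzand and Bresler [2025] analyze latent types. Bresler et al. [2015] allow an item space of bounded doubling dimension. Given enough users, they obtain a cold-start time of $\tilde O(1/\nu)$, where $\nu$ is the fraction of items a user likes. Finding one ideal product corresponds to $\nu=1/J$. In these models, a user's response to an item does not depend on what else she has seen.

The closest algorithms come from nearest neighbor search. Karger and Ruhl [2002] use random samples at successively finer scales. Goyal et al. [2008] and Karbasi et al. [2011] search using comparisons, and Chumbalov et al. [2020] do so with hidden features. Nearest neighbor descent proposes neighbors of neighbors as candidates [Dong et al., 2011]. Baron and Darling [2019] prove an $O(n\log n)$ work bound for a range-query version of it on a Poisson process. We borrow both multiscale sampling and the use of graph neighbors as candidates. These methods, however, can query a point without affecting its later answers. Our contribution is to handle queries that permanently change the respondent, and to show that this can change the answer exponentially.

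**2.2 Measuring Discovery.** Catalog coverage counts the products that reach someone, whether or not they reach the right person. We use a stricter outcome. A consumer's *ideal product* is a product nearest to her ideal point. The *discovery time* $T^*$ is the least number of rounds in which some algorithm makes the expected fraction of consumers who know an ideal product at least one half. For a class of behaviors, one algorithm must achieve this for every member of the class. Always $T^*\le J$.

## 3 Model

**3.1 Market Framework.** The market has three components.

(i) *Ideal points.* The attribute space is a metric space in which all distances $|x-y|$ are less than one. Write $B(z,r)$ for an open ball. The $I$ consumers and $J$ products are independent draws from a probability measure $\mu$. We assume $\mu$ is *regular*: for some $d\ge1$ and $\Gamma\ge1$,

$$\Gamma^{-1}r^d\le\mu(B(z,r))\le\Gamma r^d\qquad\text{for all } z \text{ and } 0<r\le1. \tag{1}$$

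After rescaling, this includes any density bounded above and below on a convex body, such as a truncated Gaussian. An outside good lies at distance $r_0\in(0,1]$ from each consumer.

(ii) *Awareness.* Each consumer initially knows only the outside good. In each round the platform recommends at most one product to her, which she knows from then on. She then chooses one known option, and the platform observes the choice.

(iii) *Choice.* We consider three kinds of behavior.

- A *logit* consumer $x$ chooses a known option $p$ with probability proportional to $|x-p|^{-\beta}$, multiplied by $e^\delta$ if $p$ is currently recommended. Here $\beta>0$ and $\delta\ge0$, and her randomness is fresh in each round. Miller and Hosanagar use $\beta=10$, $\delta=5$ and two dimensions.
- A *$\Lambda$-rational* consumer, for $\Lambda\ge1$, chooses any known option whose distance is at most $\Lambda$ times that of her nearest known option. Her behavior is otherwise arbitrary. This allows bounded salience, habits and bounded taste shocks.
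- A *$\Lambda$-inertial* consumer keeps choosing her current option, at distance $R$, until she is recommended a product $p$ with $\Lambda|x-p|<R$. She then switches to $p$. She is $\Lambda$-rational, and for $\Lambda=1$ she is perfectly rational.

Our algorithm knows $I,J,d,\Gamma$ and the choice parameters, but not the space, the measure or any position. Throughout, $L=\ln J$ and $N=\max\{1,J/I\}$. Positive constants $c,C$ depend only on $d,\Gamma,r_0$ and the choice parameters, and $J$ is sufficiently large in terms of these.

**3.2 Staged Probabilistic Selection.** The algorithm groups rounds into *blocks*. During a block each consumer receives one fixed recommendation, or none. Afterward the platform *records* some of her choices. For $\Lambda$-rational consumers, a block is one round and the choice itself is recorded. For logit consumers, a block is longer and only frequent choices are recorded.

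Each consumer has a candidate set $\mathcal C(x)$, initially the whole catalog. A *step* is specified by a pool of products $P$, a nominal size $n$ and a scale $\tau$. For every consumer and product, the platform tosses an independent coin with heads probability

$$q=\frac{\kappa}{n\tau^d},$$

where $\kappa$ is a small constant. It offers $x$ the products of $P\cap\mathcal C(x)$ whose coins show heads, one per block, in a fixed catalog order. The step ends when all offers have been made.

The steps are organized into stages with decreasing scales. A stage with scales $a>b$ has four parts.

1. *Hub step.* Make each product a *landmark* independently with probability $n_0/J$. Offer the landmarks with nominal size $n_0$ and scale $a$.
2. *Anchor step.* Offer the same landmarks with nominal size $n_0$ and scale $b$. Then run one idle block without recommendations. A consumer is *anchored* if a landmark is recorded for her in that block.
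3. *Sweep.* Put all products in the pool. For $k=1,\dots,h$, offer the pool with nominal size $n_k$ and scale $2^{-k}b$. After each step, remove the products recorded during it for an anchored consumer.
4. *Update.* Join each consumer to the products recorded for her during this stage. Replace $\mathcal C(x)$ by the products within nine edges of $x$ in this graph.

After the last stage, the platform offers each consumer her whole candidate set. Appendix A.2 gives the parameter values.

The sampling rates are chosen so that most consumers have not yet seen anything closer than the current scale. These consumers are still willing to try products that the platform needs to locate. The sweep spends this willingness only on products that have not yet been located in the current stage.

**3.3 Theory.** All results concern the market of §3.1. Proofs are in Appendix A.

*Speed of Discovery.*

**Theorem 1.** *There is an algorithm after which each consumer, with probability at least $1-1/J$, knows an ideal product and every product at distance less than $(L^2/J)^{1/d}$. The number of rounds is at most*

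*(a) $(NL)^C$ for logit consumers;*

*(b) $e^{CN}L^C$ for $\Lambda$-rational consumers, for any fixed $\Lambda\ge1$.*

*Limits of Collaboration.* The next result applies to every algorithm, including those that know the space, the measure and the choice rule.

**Theorem 2.** *The discovery time satisfies*

*(a) $T^*\ge c\max\{N,\ L/\ln L\}$ for logit or $\Lambda$-inertial consumers;*

*(b) $T^*\ge c\min\{e^{cN},\ J/L\}$ for $\Lambda$-inertial consumers with $\Lambda>1$;*

*(c) $T^*\ge c\min\{N^2,\ J/L\}$ for $1$-inertial, that is, perfectly rational, consumers.*

The two theorems and the bound $T^*\le J$ give the following classification. Here $\asymp$ denotes equality up to constant factors.

**Corollary 1.** *For logit consumers,*

$$\ln T^*\asymp\ln(N+\ln J).$$

*For every fixed $\Lambda>1$, both for $\Lambda$-inertial consumers and for the class of all $\Lambda$-rational behaviors,*

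$$\ln T^*\asymp\min\{\ln J,\ N+\ln\ln J\}.$$

Under logit choice, then, polylogarithmic discovery is possible exactly when $N$ is at most polylogarithmic. Under inertia, it is possible exactly when $N=O(\log\log J)$.

The exponential has a simple source. Each switch moves an inertial consumer closer to her ideal point by a fixed factor. In $T$ rounds she buys, on average, only $O(\log T)$ products about which the platform knew little. The market as a whole can thus locate about $I\log T$ products, and it needs to locate about $J$. Logit consumers keep sampling products other than their best, so they continue to supply information.

*Accuracy and Diversity.* We compare the outcome with a market in which everyone knows every product and nothing is recommended. This extends the benchmark of Miller and Hosanagar's two-product theorem, where awareness plays no role.

**Corollary 2.** *Suppose consumers are logit with $\beta>d$, and recommendations stop when the algorithm of Theorem 1(a) ends. As $J\to\infty$, the following tend to zero in probability: any given consumer's per-round surplus loss relative to full information, the $\ell_1$ distance between expected market shares and their full-information values, and the difference between the two Gini coefficients.*

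## 4 Discussion

**4.1 Hybrid Algorithms.** Table 1 places our method in the four-step framework of Miller and Hosanagar [n.d.].

Table 1. Algorithms in the Four-Step Framework

| Step | $k$-NN | Probabilistic item selection | This paper |
|---|---|---|---|
| Neighbor weighting | Cosine | Cosine | Distance in the latest purchase graph |
| Neighbor selection | Top $k$ | Top $k$ | All within eight edges |
| Item weighting | Frequency | Frequency | Equal among landmarks, or among products not yet located |
| Item selection | Top 1 | Weighted sample | Independent sample |

Their best-performing hybrid combines item sampling, popularity discounting and the neighbor sampling of Adamopoulos and Tuzhilin [2014]. Each has a counterpart in our proof. Wide neighborhoods keep every nearby product among the candidates. Independent item sampling leaves receptive consumers near every product. Removing located products from the pool preserves those consumers for the rest of the catalog. This suggests a reason for the complementarity in their simulation, although our guarantees do not apply to their particular hybrid.

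**4.2 Practical Considerations.** The results are asymptotic. The exponent of $\log J$ in our upper bounds is a large multiple of $d$, and Corollary 1 matches the bounds only up to a fixed power. Our market differs from the original simulation in excluding untruncated Gaussian tastes and in starting from empty awareness sets. For perfectly rational consumers, a gap remains between the quadratic dependence on $N$ in Theorem 2(c) and the exponential dependence in Theorem 1(b).

## 5 Conclusion

In a regular ideal point market with at least as many consumers as products, purchases alone suffice to find consumers' ideal products in polylogarithmically many rounds. For larger catalogs, the limit is the supply of consumers who will still try something new. Random variation in logit choice keeps the cost polynomial in the number of products per consumer, whereas any fixed amount of inertia makes it exponential. In the second case, failure to serve the long tail cannot be repaired by a better collaborative filter. The platform needs another source of information, such as product attributes.

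## References

Panagiotis Adamopoulos and Alexander Tuzhilin. 2014. On over-specialization and concentration bias of recommendations. In *RecSys*.

Noga Alon, Baruch Awerbuch, Yossi Azar, and Boaz Patt-Shamir. 2009. Tell me who I am: An interactive recommendation system. *Theory of Computing Systems* 45.

Baruch Awerbuch, Boaz Patt-Shamir, David Peleg, and Mark Tuttle. 2005. Improved recommendation systems. In *SODA*.

Jacob D. Baron and R. W. R. Darling. 2019. K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645.

Guy Bresler, George H. Chen, and Devavrat Shah. 2014. A latent source model for online collaborative filtering. In *NIPS*.

Guy Bresler, Devavrat Shah, and Luis F. Voloch. 2015. Regret guarantees for item-item collaborative filtering. arXiv:1507.05371.

Marco Bressan, Stefano Leucci, Alessandro Panconesi, Prabhakar Raghavan, and Erisa Terolli. 2016. The limits of popularity-based recommendations, and the role of social ties. arXiv:1607.04263.

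Daniyar Chumbalov, Lucas Maystre, and Matthias Grossglauser. 2020. Scalable and efficient comparison-based search without features. In *ICML*.

Mihaela Curmei, Sarah Dean, and Benjamin Recht. 2021. Quantifying availability and discovery in recommender systems via stochastic reachability. arXiv:2107.00833.

Wei Dong, Moses Charikar, and Kai Li. 2011. Efficient k-nearest neighbor graph construction for generic similarity measures. In *WWW*.

Daniel Fleder and Kartik Hosanagar. 2009. Blockbuster culture's next rise or fall: The impact of recommender systems on sales diversity. *Management Science* 55, 5, 697–712.

Navin Goyal, Yury Lifshits, and Hinrich Schütze. 2008. Disorder inequality: A combinatorial approach to nearest neighbor search. In *WSDM*.

Amin Karbasi, Stratis Ioannidis, and Laurent Massoulié. 2011. From small-world networks to comparison-based search. arXiv:1107.3059.

David R. Karger and Matthias Ruhl. 2002. Finding nearest neighbors in growth-restricted metrics. In *STOC*.

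Mina Karzand and Guy Bresler. 2025. Optimal sequential recommendations: Exploiting user and item structure. arXiv:2504.19476.

Sami Khenissi, Mariem Boujelbene, and Olfa Nasraoui. 2020. Theoretical modeling of the iterative properties of user discovery in a collaborative filtering recommender system. arXiv:2008.13526.

Dokyun Lee and Kartik Hosanagar. 2019. How do recommender systems affect sales diversity? A cross-category investigation via randomized field experiment. *Information Systems Research* 30, 1.

Alex P. Miller and Kartik Hosanagar. n.d. Improving recommendation diversity with probabilistic item selection. Manuscript, University of Pennsylvania.

Stephen M. Samuels and J. Michael Steele. 1981. Optimal sequential selection of a monotone sequence from a random sample. *Annals of Probability* 9, 6.

## A Appendix

**A.1 General Analytical Framework.** If $I>J$, the algorithm splits the consumers into groups of size between $J/3$ and $J$ and treats each group separately. We therefore assume $I\le J$, except in the proof of Theorem 2(a). Parts (b) and (c) of that theorem are trivial when $I>J$.

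Besides the usual Chernoff bounds, we use the following form. Let $Z$ be a sum of indicators revealed one at a time, and let $V$ be the sum of their conditional success probabilities. Since $\exp(Z-(e-1)V)$ is the final value of a supermartingale started at one,

$$\Pr(Z\ge2V+10L)\le J^{-10}. \tag{2}$$

**Lemma 1.** *There is $\gamma=\gamma(d,\Gamma)\ge1$ such that the following holds with probability at least $1-J^{-3}$. Take either the $n=I$ consumers or the $n=J$ products. For every consumer or product $z$, the number of these $n$ points in $B(z,r)$ is at most $\gamma(nr^d+L)$ for all $r>0$. It is at least $nr^d/\gamma$ whenever $r\le1$ and $nr^d\ge L^2$.*

*Proof.* Given $z$, the count excluding $z$ is binomial. For $r\le1$, its mean lies between $(n-1)r^d/\Gamma$ and $\Gamma nr^d$. Apply (2) and the Chernoff lower tail at the radii $2^{-i}$, $0\le i\le\lceil\log_2J\rceil$, and take a union bound. Rounding to these radii costs a factor $2^d$. Smaller radii are covered by the term $L$, and the upper bound is trivial for $r>1$. ∎

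We call positions satisfying Lemma 1 *typical*.

**A.2 Discovery from Faithful Records.** Let $\lambda\ge1$ and $0<\sigma\le\lambda$. Records are *$(\sigma,\lambda)$-faithful* if, for each consumer $x$ and each block, a nonempty set of known options is recorded and the following hold.

(F1) Every recorded option is at distance at most $\lambda$ times that of her nearest known option.

(F2) The recommended product $p$ is recorded whenever $|x-p|<\sigma|x-p'|$ for every other known option $p'$.

Assume $\sigma^dI\le J$, and set

$$\sigma_0=\min\{\sigma,1\},\qquad g=\frac{L^8\lambda}{\sigma_0},\qquad \kappa=\frac1{1000\gamma},\qquad I'=\frac{\kappa\sigma^dI}{2\gamma}.$$

The nominal sizes in the sweep are

$$n_1=J,\qquad n_{k+1}=\max\{n_ke^{-I'/n_k},\ I'/(10L)\},$$

and $h$ is the first index with $n_h=I'/(10L)$. While $n_k\ge I'$, the sequence falls by at least $I'/2$ per step. It then falls by a factor of at least $e$ per step until it reaches its floor. Hence

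$$h\le2J/I'+\ln(10L)+3. \tag{3}$$

Let $Q=g^32^{h+1}$, and let $a_s=Q^{-s}$ for every integer $s$. Stage $s$ uses

$$a=a_s,\qquad b=a/g^3,\qquad n_0=L^3b^{-d}.$$

We also write $\rho=a/g^2$. The algorithm runs stages $1,\dots,S$, where $S$ is the largest $s\ge1$ with $Ia_{s+1}^d\ge g^{4d}$. If there is no such $s$, then $S=0$.

The scale at least halves from each step to the next, including between stages, and every scale $\tau$ satisfies

$$I\tau^d\ge g^{4d}. \tag{4}$$

There are therefore at most $2L$ steps, and $n_0\le J$. The hub and anchor steps have heads probabilities $q_A=\kappa L^{-3}g^{-3d}$ and $q_B=\kappa L^{-3}$. In the sweep, $q\le20\gamma L/(\sigma^dg^{4d})$. Thus $q\le L^{-3}$ in every step. Finally, $\lambda\rho<a<r_0$ in every stage.

**Proposition 1.** *With probability at least $1-J^{-2}$ over the positions and the platform's coins, the following holds for every run with faithful records. The algorithm ends within*

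$$T_0=\frac JI\left(\frac{L\lambda}{\sigma_0}\right)^{C}\exp\left(\frac{CJ}{\sigma^dI}\right)$$

*blocks. Every consumer $x$ then knows all products in $B(x,(L^2/J)^{1/d})$, and this ball contains a product. Neither $C$ nor the required size of $J$ depends on $\sigma$ or $\lambda$.*

We prove this with two lemmas. The first concerns a *shadow process*, which depends only on positions and coins and ignores choices and candidate sets.

Each step has a shadow pool. Consumer $x$ has a *shadow offer* of $p$ if $p$ is in that pool at the start of the step and the coin for $(x,p)$ shows heads. She is *clear* for a step of scale $\tau$ if she has no shadow offer in $B(x,\tau)$ in that step or any earlier one.

In the hub and anchor steps, the shadow pool is the set of landmarks. In the sweep, it starts as the whole catalog and shrinks as follows. In step $k$, with scale $\tau=2^{-k}b$, reveal the coins product by product in catalog order. At the turn of $p$, call $x$ a *witness* for $p$ if

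- $|x-p|<\sigma\tau$;
- $x$ is clear for the hub step of this stage; and
- $x$ has so far had no shadow offer in $B(x,\tau)$.

Take the coins for $p$ of the first $M_k=\lceil I(\sigma\tau)^d/(2\gamma)\rceil$ witnesses. If there are too few witnesses, add independent dummy coins with the same heads probability. Product $p$ leaves the shadow pool if one of these $M_k$ coins shows heads.

**Lemma 2.** *Fix typical positions. With probability at least $1-J^{-3}$, the following hold in every stage.*

*(i) In a step of scale $\tau$, each consumer $x$ has at most $(r/\tau)^d+11L$ shadow offers in $B(x,r)$, for every $r>0$.*

*(ii) In the anchor step, each consumer $x$ has a shadow offer in $B(x,\rho)$.*

*(iii) Every product leaves the shadow pool during the sweep, and no dummy coin is needed.*

*(iv) For any landmarks $\ell_1,\ell_2$ with $|\ell_1-\ell_2|\le6\lambda\rho$, there are a landmark $\ell_0$ and consumers $y_1,y_2$ such that, for $i=1,2$,*

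$$|y_i-\ell_i|<\sigma_0b,\qquad b\le|y_i-\ell_0|<\sigma_0a.$$

*Up to the end of the hub step, $y_i$ has exactly one shadow offer in $B(y_i,a)$, namely $\ell_0$ in the hub step. In the anchor step, she has exactly one shadow offer in $B(y_i,b)$, namely $\ell_i$.*

*Proof.* We exclude $O(LJ^2)$ events, each of probability at most $J^{-10}$. A statement about all radii around one center involves at most $J$ distinct nonempty sets of products, or of consumers.

*Pools are spread out.* Whatever happened before its turn, a product survives sweep step $k$ with the same probability

$$(1-q)^{M_k}\le e^{-I'/n_k}. \tag{5}$$

The survival times of different products are therefore independent. Each shadow pool of nominal size $n$, including the landmark pool, contains products independently with probability at most $n/J$. By Lemma 1 and (2), we may assume that every shadow pool $\tilde P$ satisfies

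$$|\tilde P\cap B(x,r)|\le12\gamma(nr^d+L)\qquad\text{for all consumers }x\text{ and all }r>0. \tag{6}$$

In a step of scale $\tau$, the heads probabilities of the possible shadow offers to $x$ in $B(x,r)$ then sum to at most

$$12\gamma\left(\kappa(r/\tau)^d+L^{-2}\right). \tag{7}$$

Another application of (2) gives (i).

*Most consumers are clear.* Fix a step of scale $\tau$, and sum (7) with radius $r=\tau$ over this step and all earlier ones. The scales decrease geometrically and there are at most $2L$ steps, so the sum is at most

$$24\gamma\kappa+24\gamma/L\le1/20. \tag{8}$$

Let $Y$ be the set of consumers in $B(p,u)$, where $p$ is a product, $u\le1$ and $Iu^d\ge L^2$. Then $|Y|\ge Iu^d/\gamma\ge L^2/\gamma$. Apply (2) to the shadow offers that prevent members of $Y$ from being clear. By (8), we may assume that there are at most $|Y|/10+10L\le|Y|/4$ of them. Hence

$$\text{for every such }Y\text{ and every step, at least }\tfrac34|Y|\text{ members of }Y\text{ are clear.} \tag{9}$$

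*Part (ii).* There are at least $J\rho^d/\gamma$ products in $B(x,\rho)$. Each, independently, is a landmark whose anchor coin for $x$ shows heads with probability $\kappa b^{-d}/J$. The probability that none is such a landmark is at most $\exp(-\kappa g^d/\gamma)\le J^{-10}$.

*Part (iii).* Apply (9) with $u=\sigma\tau$, which is admissible by (4), once for the hub step and once for the current step. At least half the consumers in $B(p,\sigma\tau)$ are clear for both, and all of these are witnesses. So there are at least $M_k$ witnesses. By (5), a product survives step $h$ with probability at most $e^{-10L}$.

*Part (iv).* For any product $\ell_1$, the number of products at distance in $[a/g,\sigma_0a/2)$ is at least

$$J(\sigma_0a/2)^d/\gamma-\gamma\left(J(a/g)^d+L\right)\ge J(a/g)^d,$$

by Lemma 1, (4) and $\sigma_0g\ge L^8$. One of them is a landmark $\ell_0$, except with probability at most $\exp(-L^3g^{2d})$. If $|\ell_1-\ell_2|\le6\lambda a/g^2$, then both $\ell=\ell_1$ and $\ell=\ell_2$ satisfy

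$$a/(2g)\le|\ell-\ell_0|\le3\sigma_0a/4. \tag{10}$$

It suffices to find a suitable consumer for each pair of landmarks satisfying (10). Every $y\in B(\ell,\sigma_0b)$ has the required distances. Condition on the landmarks and on all coins before the hub step. If (6) and (9) are to hold, the landmarks must satisfy (6), and at least $I(\sigma_0b)^d/(2\gamma)$ consumers $y$ in this ball must so far have no shadow offer in $B(y,a)$. Suppose this is so.

Such a consumer is suitable if her hub coin for $\ell_0$ and her anchor coin for $\ell$ show heads, and she has no other shadow offer in the two balls specified in (iv). By (7) and (8), this has probability at least $q_Aq_B/2$, independently across consumers. By (4), the probability that no consumer is suitable is at most

$$\exp\left(-\frac{\kappa^2(\sigma_0g)^d}{4\gamma L^6}\right)\le\exp\left(-\frac{\kappa^2L^2}{4\gamma}\right)\le J^{-10}.\qquad∎$$

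Write $\mathcal C_s(x)$ for the candidate set after $s-1$ stages.

**Lemma 3.** *Suppose the conclusions of Lemma 2 hold and records are faithful. Then every offer made in stages $1,\dots,S$ is a shadow offer. For $1\le s\le S+1$, the set $\mathcal C_s(x)$ contains all products in $B(x,a_s)$ and is contained in $B(x,10\lambda a_{s-2})$.*

*Proof.* We use induction on $s$. The inclusions for $s=1$ are trivial. Assume the claims at the start of stage $s$. In this stage, a shadow offer at distance less than $a$ is actually made whenever its product is in the actual pool. In the hub and anchor steps, the actual and shadow pools agree.

*Anchoring.* By Lemma 2(ii), everyone knows a product at distance less than $\rho$ when the idle block begins. By (F1), every option recorded from then on is at distance less than $\lambda\rho<r_0$, and so is a product. A consumer who is clear for the hub step knew no product this close before the anchor step. Her idle-block record is therefore a landmark, and she is anchored.

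*The sweep.* We show by induction on the sweep step that the actual pool is contained in the shadow pool. Suppose $p$ is in the actual pool and leaves the shadow pool in a step of scale $\tau$. By Lemma 2(iii), the coin of some witness $x$ shows heads. Since $|x-p|<\sigma\tau<a$, she is offered $p$. Her earlier offers were shadow offers preceding the turn of $p$, so all her other known options are at distance at least $\tau$. By (F2), $p$ is recorded. She is anchored, so $p$ also leaves the actual pool.

By Lemma 2(iii), the actual pool is empty at the end of the sweep. Every product is therefore joined, through an anchored consumer, to a landmark at distance less than $2\lambda\rho$.

*The update.* Let $|x-p|<\rho$, and let $p'$ be a product recorded for $x$ in the idle block. Let $p'$ and $p$ be joined through consumers $x_1$ and $x_2$ to landmarks $\ell_1$ and $\ell_2$, as above. Then

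$$|\ell_1-\ell_2|\le2\lambda\rho+\lambda\rho+\rho+2\lambda\rho\le6\lambda\rho.$$

Take $\ell_0,y_1,y_2$ from Lemma 2(iv). When $y_i$ is offered $\ell_0$ in the hub step, her other options are at distance at least $a$. When she is offered $\ell_i$ in the anchor step, her other options are at distance at least $b$. Both products are recorded, by (F2). The graph thus contains the nine-edge walk

$$x,\ p',\ x_1,\ \ell_1,\ y_1,\ \ell_0,\ y_2,\ \ell_2,\ x_2,\ p.$$

So $p\in\mathcal C_{s+1}(x)$. Since $a_{s+1}<\rho$, the first inclusion follows.

Throughout stage $s$, everyone knows an option at distance at most $a_{s-1}$. For $s=1$ this is the outside good, and otherwise it comes from the previous anchor step. By (F1), every edge of the graph has length at most $\lambda a_{s-1}$. This gives the second inclusion. ∎

*Proof of Proposition 1.* The conclusions of Lemmas 1 and 2 hold together with probability at least $1-J^{-2}$. Every scale in stage $s$ is at least $a_{s+1}=a_{s-2}/Q^3$. By Lemmas 2(i) and 3, each step takes at most $(10\lambda Q^3)^d+11L+1$ blocks, counting a possible idle block.

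The definition of $S$ gives $Ia_{S+2}^d<g^{4d}$. By Lemmas 1 and 3, each final candidate set has size at most

$$\gamma\left((J/I)(10\lambda Q^3g^4)^d+L\right).$$

The total number of blocks is therefore at most $(J/I)Q^{6d}$, which is at most $T_0$ by (3).

If $S=0$, everyone is shown the whole catalog. Otherwise $x$ is shown all products in $B(x,a_{S+1})$, and $a_{S+1}^d\ge g^{4d}/I\ge L^2/J$. By Lemma 1, the ball $B(x,(L^2/J)^{1/d})$ contains a product. ∎

**A.3 From Choices to Records.**

*Proof of Theorem 1.* For (b), let a block be one round and record the option chosen. These records are $(1/\Lambda,\Lambda)$-faithful, so Proposition 1 applies.

For (a), set

$$\sigma=N^{1/d},\qquad\varphi=\sigma^{-\beta},\qquad\lambda=\sigma(3e^\delta)^{1/\beta}.$$

Then $T_0\le(NL)^C$. If $T_0\ge J$, show everyone the whole catalog. Otherwise run the algorithm for at most $T_0$ blocks, each of $m=\lceil3000(T_0+1)L/\varphi\rceil$ rounds.

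Given the past, a consumer's choices within a block are independent with fixed probabilities $\pi_j$. Their maximum $\pi^*$ is at least $1/(T_0+1)$. Let $f_j$ be the observed frequencies and $f^*$ their maximum. By Chernoff's bound,

$$|f_j-\pi_j|\le\tfrac1{10}\max\{\pi_j,\varphi\pi^*\}$$

except with probability $2\exp(-m\varphi\pi^*/300)\le2J^{-10}$. A union bound lets us assume this for all consumers, blocks and options. In particular, $0.9\pi^*\le f^*\le1.1\pi^*$.

Record option $j$ when $f_j\ge\varphi f^*/2$. The most frequent option is always recorded. A product $p$ meeting the hypothesis of (F2) has $\pi_p\ge\varphi\pi^*$. Thus $f_p\ge0.9\varphi\pi^*$, and it is recorded.

Conversely, a recorded option $j$ has $f_j\ge0.45\varphi\pi^*$, and hence $\pi_j\ge\varphi\pi^*/3$. If her nearest known option is at distance $r$, this implies $e^\delta|x-j|^{-\beta}\ge\varphi r^{-\beta}/3$. That is, $|x-j|\le\lambda r$, which is (F1). Proposition 1 now gives the result in $mT_0\le(NL)^C$ rounds, after enlarging $C$. ∎

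*Proof of Corollary 2.* Fix $x$ and put $r=(L^2/J)^{1/d}$. Let $W$ and $W'$ be the sums of $|x-p|^{-\beta}$ over her known and unknown options. On the event of Theorem 1, $W'$ is at most the sum over products outside $B(x,r)$. Summing (1) over dyadic shells bounds the expectation of that sum by

$$CJr^{d-\beta}=CJ^{\beta/d}L^{2(1-\beta/d)}=o(J^{\beta/d}).$$

For any fixed $A$, her ideal product lies within $(A/J)^{1/d}$ except with probability at most $e^{-A/\Gamma}$. When it does and she knows it, $W\ge(J/A)^{\beta/d}$. Hence $W'/W\to0$ in probability.

Her loss of logit surplus is $\ln(1+W'/W)$. The total variation distance between her choice distribution and its full-information version is $W'/(W+W')$, whose expectation tends to zero. Averaging over consumers gives the claim about market shares. The outside share tends to zero, and the Gini coefficient is Lipschitz in the $\ell_1$ norm on normalized share vectors, uniformly in $J$. This gives the last claim. ∎

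**A.4 Lower Bounds.** Let $A=\Gamma\ln8$ and $\omega=(A/J)^{1/d}$. By (1), the ball $B(x,\omega)$ contains no product with probability at most $1/8$. Call $x$ *served* if she has been shown a product in this ball. An algorithm that attains the discovery time must serve an expected fraction of at least $3/8$ of the consumers.

For inertial consumers, we must account for what the platform learns from rejections as well as from purchases. Fix an algorithm, its random bits and a horizon $T\le J/A$. Also fix consumer positions for which the upper bound of Lemma 1 holds for counts of consumers around consumers. This excludes an event of probability at most $J^{-3}$ and leaves the product positions $z_j$ independent with law $\mu$.

Process the recommendations one at a time. Each product $j$ starts *hidden*, with an empty excluded set $E_j$. Suppose a hidden product $j$ is recommended to a consumer $x$ whose current option is at distance $R$. We call this a *test* with ball

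$$D=B(x,\max\{R/\Lambda,\omega\}),$$

and a *hit* if $z_j\in D$. Replace $E_j$ by $E_j\cup D$. Reveal $z_j$ if there was a hit or if now $\mu(E_j)>1/2$. Once $j$ is revealed, $E_j$ no longer changes.

A hidden product is bought only at a hit. The revealed information therefore determines all choices, all current distances $R$ and the next test. Given this information, the hidden positions are independent, and $z_j$ has law $\mu$ conditioned on the complement of $E_j$. Its density is at most $2$. Let $H$ be the total number of hits.

**Lemma 4.** *The expected fraction of consumers served is at most $C(\mathbb EH+LT)/J$.*

*Proof.* Let $F_j$ be the final value of $E_j$. A test hits with conditional probability at least $\mu(D\setminus E_j)$. Summing over tests gives

$$\mathbb E\sum_j\mu(F_j)\le\mathbb EH. \tag{11}$$

Let $w(z)$ be the number of consumers in $B(z,\omega)$. A product that serves someone has been revealed, so the number served is at most the sum of $w(z_j)$ over revealed products. We split this sum according to the reason for revelation.

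First consider tests that raise $\mu(E_j)$ above $1/2$. Whether a test does so is known beforehand, and there are at most $2\sum_j\mu(F_j)$ such tests. Each contributes at most $2\int w\,d\mu\le2\Gamma I\omega^d$ in conditional expectation.

Next, the hits contribute at most $2\,\mathbb E\sum_j\int_{F_j}w\,d\mu$. Let $t_j$ be the number of tests of $j$. By the Vitali covering lemma, its test balls have a disjoint subfamily $B(x_i,r_i)$ whose triples cover $F_j$. Here $\omega\le r_i\le1$, and (1) gives $\sum_ir_i^d\le\Gamma\mu(F_j)$. Only consumers in $B(x_i,4r_i)$ contribute to $w$ on $B(x_i,3r_i)$. Hence

$$\int_{F_j}w\,d\mu\le\sum_i\Gamma\omega^d\,\gamma\left(I(4r_i)^d+L\right)\le C\omega^d\left(I\mu(F_j)+Lt_j\right).$$

Finally, use (11), $\sum_jt_j\le IT$ and $\omega^d=A/J$, and divide by $I$. ∎

*Proof of Theorem 2.* (a) At most $IT$ distinct products are shown in $T$ rounds. Choices depend only on known options, so we may assign positions to products in order of first appearance, from a list of $IT$ independent draws. A given consumer is therefore served with probability at most $IT\,\Gamma\omega^d$. This gives $T^*\ge cJ/I$.

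Now fix a consumer $x$. Condition on the product positions, the platform's random bits, and the positions and randomness of all other consumers. Her recommendation in round $t$ is then a function of her first $t-1$ choices. Her $i$th choice has at most $i+1$ possible values. All her recommendations thus lie in a set of at most $\sum_{t\le T}t!\le(T+1)!$ products, and this set does not depend on her position. She is served with probability at most $(T+1)!\,\Gamma\omega^d$. Hence $(T^*+1)!\ge cJ$, which gives $T^*\ge cL/\ln L$.

For (b) and (c), put $T=T^*$. We may assume $T\le J/A$. By Lemma 4, for some choice of the consumer positions and random bits fixed above,

$$\mathbb EH+LT\ge cJ. \tag{12}$$

(b) Let $\theta=T^{-1/d}\ge\omega$, and fix a consumer. While $R/\Lambda>\theta$, each of her hits is a switch and divides $R$ by more than $\Lambda$. There are at most $1+\log_\Lambda(1/\theta)$ such hits. Each of her other tests has radius at most $\theta$, and so hits with conditional probability at most $2\Gamma/T$. Therefore

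$$\mathbb EH\le I\left(1+2\Gamma+\frac{\ln T}{d\ln\Lambda}\right).$$

By (12), either $T\ge cJ/L$ or $1+\ln T\ge cN$.

(c) This argument parallels the square-root bound for selecting a monotone subsequence online [Samuels and Steele, 1981]. Fix $x$ and let $\Phi=\mu(B(x,R))$. This quantity lies in $[0,1]$ and never increases.

Consider a test with $R\ge\omega$, and let $u$ be its conditional hit probability. A hit at $z$ lowers $\Phi$ to $\mu(B(x,|x-z|))$. The points of $B(x,R)$ at which the decrease is at most $v$ form an outer shell of measure at most $v$. Since the conditional density is at most $2$, the decrease exceeds $v$ with probability at least $u-2v$. Its conditional expectation is therefore at least

$$\int_0^{u/2}(u-2v)\,dv=u^2/4.$$

Summing over these tests gives $\mathbb E\sum u^2\le4$, so $\mathbb E\sum u\le2\sqrt T$ by the Cauchy–Schwarz inequality. Her tests with $R<\omega$ add at most $2\Gamma T\omega^d\le2\Gamma$ expected hits. Thus $\mathbb EH\le CI\sqrt T$. By (12), either $T\ge cJ/L$ or $T\ge cN^2$. ∎
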